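# Undecidability of Self-Organized Aggregation without Computation under Positive Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauci et al. (2014) proposed an aggregation controller for memoryless robots with one binary line-of-sight sensor: rotate on the spot when a robot is in sight, and otherwise back up along a circle. Steinberg and Solovey (2025) showed that every controller for such robots fails from some initial states. We ask whether the failing states can be recognized. We prove that they cannot, in the noise-free model without pushing or slippage, when robots count as connected across gaps up to any fixed positive size. For the controller of Gauci et al., and every other clockwise controller of its type, there is a fixed number of robots for which aggregation from a rational initial state is undecidable. The proof builds a universal computer out of the robots alone. We also show that computations with bounded memory survive small perturbations of the initial state.

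## I. Introduction

Minimalist swarm robotics studies how little an individual robot needs in order for a group to do something useful. One attraction of very simple robots is the hope that their collective behavior can be understood completely.

Aggregation is the standard test case. Gauci et al. [1] considered differential-drive robots whose wheel speeds depend on a single bit, namely whether another robot is straight ahead. Their controller $u_{prev}=(-0.7,-1,1,-1)$ aggregates large swarms in simulation. Daymude et al. [2] found initial states from which it fails, made of pairs of robots that block each other. Steinberg and Solovey [3] showed that no such *bimodal* controller works for every number of robots. Several of their counterexamples enclose a lone robot in a ring of mutually blocking robots. They also proposed the variant $\tilde u_{prev}=(-0.18,-1,1,-1)$.

In these counterexamples the reason for failure is visible: the robots are stuck, move periodically, or drive apart. Accordingly, the two-robot simulations in [3] declare failure when the motion becomes periodic or a time budget runs out. This suggests a question that appears not to have been asked. *Can the list of obstructions be completed, so that one can tell whether a given initial state aggregates?*

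Prediction is undecidable for various physical and hybrid systems [4]–[8], in which one may design the dynamics or the surrounding walls. The closest result for mobile robots is the TuringMobile of Di Luna et al. [9]. It stores numbers in the positions of memoryless robots, but each robot measures coordinates and does arithmetic on them. Becker et al. [10] build logic gates from particles, using obstacles and an external control signal. In our setting the plane is empty, there is no external signal, and the controller is prescribed.

**Contribution.** We answer the question negatively, in the idealized model of [3] with any padding $\rho>0$. The results hold for a family of controllers that includes $u_{prev}$ and $\tilde u_{prev}$. **(i)** We build clocks, logic gates and unbounded registers from robots running the unmodified controller. **(ii)** We prove that aggregation is undecidable for some fixed number of robots, even when only one robot's initial position varies. **(iii)** We deduce that no computable time budget suffices, and that some failures are neither deadlocks, periodic motions nor escapes. **(iv)** We show that each bounded-memory computation is carried out from a set of initial states of positive volume.

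Our stationary parts adapt the pairs of [2] and the rings of [3]. Storing a counter as an exponentially small quantity is a standard device (see, e.g., [7]), as are ring oscillators and clocked NOR logic.

## II. Preliminaries and Problem Definition

The robots are discs of radius $1$ with disjoint interiors. Robot $i$ has center $p_i$, orientation $\theta_i$ and heading $e_i=(\cos\theta_i,\sin\theta_i)$. Its sensor reports whether its *ray*, from $p_i$ in direction $e_i$, meets another robot. The *gap* between robots $i$ and $j$ is $|p_i-p_j|-2$. As in [3], a state is *aggregated* if joining robots with gap at most $2\rho$ gives a connected graph. The experiments in [3] use $\rho=1/20$.

A controller lists the left and right wheel speeds without, and then with, a robot in sight. We consider the controllers
$$u=(-u_1,-u_2,u_3,-u_3),\qquad 0<u_1<u_2\le1,\quad 0<u_3\le 1.$$
Following the labels of [3], we call them *clockwise CB-RS* controllers. A robot that sees nothing backs up at speed $v>0$ and turns clockwise at rate $\omega_0>0$, on a circle of radius $R=v/\omega_0$. Otherwise it spins clockwise in place at rate $\omega_1>0$. There is no noise, slippage or pushing.

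To avoid depending on conventions for grazing rays and contacts, we allow all of them. A *trajectory* is a Lipschitz curve of nonoverlapping states such that, for each robot $i$ and almost every time,
$$\dot p_i=-\lambda_0ve_i,\qquad \dot\theta_i=-\lambda_0\omega_0-\lambda_1\omega_1,\qquad \lambda_0,\lambda_1\ge0,\quad\lambda_0+\lambda_1\le1,$$
where:

- $\lambda_1=1$ if the ray meets the interior of another robot;
- $\lambda_1=0$ if the ray meets no other robot;
- $\lambda_0+\lambda_1=1$ unless $i$ touches some $j$ with $e_i\cdot(p_j-p_i)\le0$, in which case $i$ may *stall*.

Trajectories exist for all time. Indeed, consider the feedback "spin if a robot is seen; otherwise back up, unless this approaches a touching or overlapping robot." Its convex regularization is bounded and upper semicontinuous, so it has global solutions [11]. The distance between overlapping robots cannot decrease along them, so no overlap arises.

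A state is *rational* if all $p_i$ and $e_i$ have rational coordinates.

**Problem 1.** Fix $u$, $\rho$ and $n$. Given a rational initial state of $n$ robots, decide whether the system ever reaches an aggregated state.

In our instances, all trajectories from the initial state give the same answer.

A *program* is a finite list of instructions acting on one positive integer $N$. Each has one of three forms, with a constant positive integer $c$: "multiply $N$ by $c$ and go to $I$"; "if $c$ divides $N$, divide and go to $I$, else go to $I'$"; or "halt." We use Minsky's theorem [12, Ch. 14]: *there is a program for which it is undecidable whether it halts from a given $N$.*

## III. Building a Machine from Robots

Most robots in our construction never change position. The others, called *movers*, have their view blocked in all but a few narrow *windows*. A mover therefore spins, and takes a small step backward whenever its ray sweeps a window. Some windows are bordered by other movers, whose own small steps open and shut them.

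We choose a small $\eta>0$, then a large scale $\Lambda$, and finally a small rational $\varepsilon>0$. Constants in $O(\eta^k)$ are absolute. Constants in $O(\varepsilon)$ may depend on everything chosen before $\varepsilon$.

### A. Robots that stay in place

A *ring* is a congruent copy of the eight robots centered at
$$\tfrac1{13}(\pm34,0),\qquad\tfrac1{13}(0,\pm34),\qquad\tfrac1{13}(\pm24,\pm24).$$
Consecutive robots touch. The ring lies in a disc of radius $h=47/13$ and reaches its boundary at four *tips* on the two axes. A line nearly parallel to an axis and within distance $3$ of the center meets the interior of a ring robot.

A *stop* at a point $q$, in the unit direction $w$, is a pair of robots centered at $q+2w$ and $q+4w$. Their headings are perpendicular to $w$, except for a tilt of less than $1^\circ$ away from each other.

**Lemma 1.** *The robots of a ring never change position. The robots of a stop neither move nor turn as long as their rays are clear. If the initial states are perturbed by a sufficiently small $d$, the same holds up to $O(d)$, uniformly in time.*

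*Proof.* Fix a vertex of the octagon of centers. Its two sides make angles between $67^\circ$ and $68^\circ$ with the inward bisector, and each neighbor subtends $60^\circ$. So rays at angles between $40^\circ$ and $95^\circ$ from the bisector meet a neighbor's interior.

A ray at a smaller angle leaves the octagon through another side. The two open discs at the ends of that side cover all of it except its midpoint. The ray can miss both only if it bisects the side perpendicularly, which requires the vertex to be equidistant from the two ends. But the squared distances to successive vertices, times $169$, are $676, 2312, 3940, 4624$ from $\frac1{13}(34,0)$ and $676,2304,3940,4608$ from $\frac1{13}(24,24)$.

Thus every heading within $95^\circ$ of the inward bisector is obstructed, and by compactness this persists near the given positions. A robot that backs up therefore moves within $85^\circ$ of the inward bisector. Hence the perimeter $P$ satisfies $\dot P\le-c\sum_i|\dot p_i|$ for some $c>0$. Since $P\ge16$ always and $P=16+O(d)$ initially, the total path length is $O(d)$. For a stop, apply the same argument to the distance between its two robots. $\square$

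### B. Movers and their wiring

Each mover has a *home* $q$ and a positively oriented orthonormal frame, in which we write its center as $q+\varepsilon z$, $z=(x,y)$. It also has finitely many *beams*, which are rays from $q$ along which its windows will lie.

On its left, a beam is tangent to a tip of a ring, called a *jamb*. On its right, it is tangent to another jamb, to the home disc of another mover (the *shutter*), or to both. We say that the beam's owner *reads* the shutter. The robots tangent to a beam are its *edges*.

Up to the scale $\Lambda$, each mover lies near a *site*. Three sites form an equilateral triangle, indexed modulo $3$:
$$A_0=(1,-1),\qquad A_1=(-1,1),\qquad A_2=(-\sqrt3,-\sqrt3).$$

**Relays.** A relay has one stop at its home, in the direction at angle $100^\circ$ from its $x$-axis. It has two *drift beams*, in directions $-(1,\pm\frac1{10})$, each between two jambs. Its other beams are *input beams*, which have shutters.

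Every relay has a *phase* $j\in\mathbb Z_{24}$. Its site is $A_{2j}$, and its $x$-axis points to $A_{2j-1}$. There is one *clock relay* $K_j$ of each phase. All other relays are *gates*, and have even phases. The wiring obeys three rules, with thresholds explained in Sec. III-D:

- Every relay of phase $j$ reads $K_{j+4},K_{j+7},\dots,K_{j+19}$ at threshold $1$.
- A gate of phase $j$ may read gates of phase $j-2$ at threshold $3$.
- A gate of phase $2$ or $8$ may read a register.

**Registers.** There are two registers. Their site is the origin, which is the midpoint of $A_1A_0$, and they use the global frame. Each has stops in directions $(-1,0)$ and $(0,-1)$, whose rays point roughly upward and rightward, respectively.

A register has the five beams in the table below. The shutter of each is a dedicated gate, its *driver*, read at threshold $3$ and by no other mover. The last beam, the *load beam*, also has a right jamb. Drivers have special sites. A driver has phase $20$ if its $x$-axis points to $A_0$, and phase $16$ if it points to $A_1$.

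Whenever a relay is a shutter, let $\alpha$ be the counterclockwise angle from its $x$-axis to the beam. The table gives these angles, computed between sites and rounded.

| Beam $b$ | Intended new $z$ | Driver's site | Axis points to | $\alpha$ at driver | $\alpha$ at driver's inputs |
|---|---|---|---|---|---|
| $(4,-3)/5$ | $(0,\,y+\frac34x)$ | $b/10$ | $A_0$ | $8.7^\circ$ | $119.4^\circ$ |
| $(3,-4)/5$ | $(0,\,y+\frac43x)$ | $b/10$ | $A_1$ | $172.4^\circ$ | $179.5^\circ$ |
| $(-3,4)/5$ | $(x+\frac34y,\,0)$ | $b/10$ | $A_0$ | $172.4^\circ$ | $119.5^\circ$ |
| $(-4,3)/5$ | $(x+\frac43y,\,0)$ | $b/10$ | $A_1$ | $8.7^\circ$ | $179.4^\circ$ |
| $-(1,1)/\sqrt2$ | $(x+4,\,y+4)$ | $(-1,-1)$ | $A_1$ | $135^\circ$ | $135^\circ$ |

Drivers with $\alpha\approx8.7^\circ$ have their stop at angle $-100^\circ$ instead of $100^\circ$.

**The straggler.** One last mover has site $A_0$, no stop and one beam. It reads a gate of phase $16$ at threshold $3$.

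In all readings of relays not listed in the table, $\alpha=120^\circ$. Thus $\sin\alpha$ always exceeds a positive absolute constant. Also, all inputs of a relay have sites on its positive $x$-axis. Finally, if $\nu$ is the left unit normal of a beam and $w$ is the direction of a stop of its shutter, then
$$\nu\cdot w<\cos109^\circ<-0.32. \tag{1}$$
Indeed, $\nu\cdot w=\cos(\alpha+90^\circ\mp100^\circ)$ for a relay, and $\nu=(1,1)/\sqrt2$ for a register.

### C. Placing the robots

First draw a *sketch*. Mark each mover as a point within $\eta^4$ of its site, with each driver on its register's beam. Draw its beams and the rays of its stops as rays from that point. We call all these *protected rays*. Mark the jambs as points on their beams:

- A left jamb lies within $\eta^2$ of the shutter, if there is one.
- The two jambs of a load beam lie within $\eta^6$ of each other.
- The right and left jambs of the drift beam $-(1,\pm\frac1{10})$ lie at distances $\ell_r,\ell_l\in[1,2]$ with $1/\ell_r-1/\ell_l=\pm5.05\,\eta^6$.

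Choose the points and the tilts generically, so that there are no incidences or parallels beyond those prescribed.

Now enlarge the sketch by $\Lambda$ and insert the robots. The required tangencies are obtained by shifting drivers and jambs a bounded distance sideways, and by turning the beams that read a shutter through $O(1/\Lambda)$. Beams of registers keep their exact directions.

**Lemma 2.** *For $\rho>0$ and large $\Lambda$, finitely many rings can be added so that the following hold with all movers at home.*

1. *A protected ray meets no robot except its owner and, if it is a beam, its edges.*
2. *Every ray from a mover's center, other than its beams, meets the interior of another robot.*
3. *All robots except the straggler are connected by gaps smaller than $2\rho$. The straggler has gap exactly $2\rho$ to one robot, located directly opposite its beam, and larger gaps to all others.*

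*Proof.* **Cables.** Put $\delta=\min(\rho,1)/2$. A *cable* along a smooth arc is a sequence of rings centered on the arc, each with one axis tangent to it. The centers are separated by arc lengths in $[2h+\delta/2,\,2h+\delta]$. If the curvature is small enough, consecutive rings are disjoint and have gap below $2\rho$. A line crossing midway between them, at nearly a right angle, meets neither.

Every sufficiently large length is a sum of permitted steps. So there is $M\ge10$ such that we can prescribe ring centers and such crossings at will, provided they are at least $M$ apart. A new cable can branch off at a right angle from a side tip of a ring.

**Connectivity.** In the sketch, draw an embedded tree of smooth arcs, branching at right angles, with these properties:

- For each stop, a branch ends at its mover in a straight segment on the side $w$.
- A branch ends likewise at the straggler, opposite its beam.
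- The tree passes through every jamb.
- Apart from its ends, it meets protected rays only in finitely many right-angle crossings, away from their intersections.

Such a tree can be drawn one branch at a time, since the complement of a tree is connected. After enlargement and bounded adjustments, its curvature is $O(1/\Lambda)$ and its distinct features are at distances of order $\Lambda$. Lay cables along it, using the jambs as prescribed rings and letting every protected ray pass between rings. End the cables at gap $\delta$ behind each stop, and at gap $2\rho$ from the straggler. This gives property 3.

For property 1, only the vicinity of a home $q$ remains to be checked. A stop and the straight part of its cable lie in the cone of half-angle $30^\circ$ about $w$, while the mover's beams make angles above $36^\circ$ with $w$. A beam that reads the mover lies on the line $\nu\cdot(p-q)=1$. By (1) it misses the stop. It also misses the cable, since $-0.32(5+h)+h<1$. The rays of the stop leave sideways, clear of the mover, the stops and the cables.

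**Blocking the view.** Continue one branch as a spiral of pitch $M$ around everything, again letting protected rays through. Start so far out that all rays from movers and stops cross it at nearly right angles.

First consider the finitely many rays from movers that have the direction of a protected ray but are not beams. We may assume that the spiral lies beyond all their intersections with protected rays. If such a ray shares its line with that protected ray in the sketch, then the two actual lines are between $1$ and $5$ apart. It is then blocked by a ring next to the crossing. Otherwise it crosses the spiral far from every protected ray, and we block it with a prescribed ring. We prescribe at most one blocking ring on every second turn.

Directions sufficiently close to these are now blocked as well. Directions close to a mover's beam, other than the beam itself, are blocked by its edges. The directions that remain lie in a compact set containing no direction of a protected ray. Sufficiently far out, the corresponding rays therefore stay more than $M$ from all protected rays.

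A ring on the $k$th turn can then block any chosen one of them, together with an angular interval of radius at least $c/k$ around it, where $c>0$ is independent of $k$. Treat the movers in succession, always choosing the first uncovered direction in angular order. Since $\sum1/k$ diverges, finitely many turns give property 2. $\square$

### D. Tuning the windows

Until Sec. V, we work on a time interval during which every mover has $|z|\le10$. For small $\varepsilon$, Lemmas 1 and 2 show that all other robots stay in place. By compactness, a mover's ray can be clear only near one of its beams.

Consider a beam with direction $b$ and left normal $\nu$, and an edge at distance $L$ along it, displaced by $\varepsilon\zeta$. The tangent from the mover to that edge makes the angle
$$\varepsilon\,\nu\cdot(\zeta-z)/L+O(\varepsilon^2|\zeta-z|^2) \tag{2}$$
with $b$. The window between a left and a right edge therefore has angular width $\varepsilon W$, where
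$$W=C-\frac{\nu\cdot z'}{L_r}+\Big(\frac1{L_r}-\frac1{L_l}\Big)\nu\cdot z+O(\varepsilon). \tag{3}$$
Here $z'$ is the shutter's displacement, and is zero for a jamb. A negative width means that there is no window. For a load beam, the width is the smaller of two such expressions.

The tangents turn at rate $O(v/\Lambda)$, which is below $\min(\omega_0,\omega_1)$ for large $\Lambda$. So a mover enters a window at its left boundary and leaves at its right boundary. Inside, moving $z$ by a length $\ell$ turns the heading by $\varepsilon\ell/R$. A passage without a stall thus takes time $O(\varepsilon)$ and changes $z$ by
$$-RWb+O(\varepsilon), \tag{4}$$
with $W$ evaluated at the exit.

Set $\kappa=R\eta^4/\Lambda$, and take $\Lambda\ge R$. Rescale time so that $2\pi/\omega_1=\kappa$. A revolution without a stall then takes time $\kappa+O(\varepsilon)$.

We can give each constant $C$ any value by shifting one edge sideways by $O(\varepsilon)$. For the beams of registers, shift the drivers, with their homes and stops, and the right jambs. Their left jambs stay exactly tangent. Then shift the left jambs of all other beams. We choose the constants as follows.

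If a relay with coordinates $(x',y')$ is read at threshold $c$, we arrange that
$$L_rW=(x'-c)\sin\alpha+O(|y'|+\eta^2). \tag{5}$$
Call this window *open* if $x'\ge c+\eta$, and *shut* if $x'\le c-\eta$. If a register is read, we arrange that
$$L_rW=(6-x'-y')/\sqrt2+O(\eta^2). \tag{6}$$
This window is *open* if $x'+y'\le6-\eta$, and *shut* if $x'+y'\ge6+\eta$.

Between the two jambs of a load beam, we make $RW=4\sqrt2\,\kappa(1+O(\eta^2))$.

For a drift beam, $\nu=(\pm\frac1{10},-1)/\sqrt{1.01}$. By (3), (4) and the choice of $\ell_r,\ell_l$, a suitable $C$ makes a passage change $z$ by
$$\tfrac\kappa2\big(1+\eta^2(x\mp10y)\big)\big(1,\pm\tfrac1{10}\big)+O(\varepsilon). \tag{7}$$

Finally, rational rigid motions are dense. So adjustments of size $O(\varepsilon^2)$ make all homes, frames, stops and rings rational, without affecting these estimates. The first four beams of a register have rational directions, so their left jambs can remain exactly tangent.

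## IV. Computing with the Machine

### A. Relays

A relay acts as a stopwatch, which any open input resets.

**Lemma 3.** *A shut window has $W<0$, and an open one has $RW\ge\kappa/\eta^2$, for $W$ as in (5) or (6). For every relay and $0\le t-s\le10$:*

1. *$x(t)\ge-\eta$ and $x(t)-x(s)\le t-s+\eta$.*
2. *If all its input windows are shut on $[s,t]$, then $x(t)-x(s)\ge t-s-\eta$.*
3. *If one of its input windows is open on $[t-\eta,t]$, then $x(t)\le\eta$.*

*Proof.* The two drift windows are passed consecutively. Both move the relay away from its stop, so it cannot stall in them. By (7), together they change $z$ by
$$\kappa\,(1+\eta^2x,\;-\eta^2y)+O(\kappa^2). \tag{8}$$
In an input window, $x$ decreases and $|\Delta y|\le\sigma|\Delta x|$, where $\sigma=O(\eta^4)$. Hence input windows do not increase $\Phi=|y|+\sigma x$, while (8) changes $\Phi$ by at most $\kappa(-\eta^2\Phi+O(\eta^4))$. All relays will start with $y=0$, so $y=O(\eta^2)$ at all times.

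The claims about $W$ now follow from (5) and (6), since $L_r\le3\Lambda$ and $\sin\alpha$ is bounded below.

Nonoverlap with the stop means $w\cdot z\le O(\varepsilon)$, with equality at contact. Thus $x\ge-O(\eta^2)$ always, and $|x|=O(\eta^2)$ at contact. The step (8) occurs once per revolution, and a revolution takes at least $\kappa-O(\varepsilon)$. This gives claim 1, with error $O(\eta^2)$. When all inputs are shut, there are no stalls and no other steps, which gives claim 2.

While an input is open, each revolution without contact lowers $x$ by at least $\kappa/(2\eta^2)$. Since $|x|\le10$, the relay touched its stop during $[t-50\eta^2,t]$. Claim 3 follows from the estimate for claim 1. $\square$

### B. Clock and gates

Start at time $1/2$, with $y=0$ for all relays. Give the relays of phase $0$ the value $x=1/2$, and give $K_{-i}$ the value $x=i+1/2$ for $1\le i\le4$. Give a chosen set of gates of phase $-2$ the value $x=5/2$. All other relays have $x=0$. Every mover initially faces one of its stops, except the straggler, which faces its cable.

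**Lemma 4.** *There are times $\tau_j$, with $\tau_j=j$ for $j\le0$ and $|\tau_{j+1}-\tau_j-1|\le5\eta$, such that from time $1/2$ on, every relay of phase $j\bmod24$ has*

- *(A) all its clock windows shut on $[\tau_j+4\eta,\tau_{j+5}]$, and*
- *(B) $|x|\le2\eta$ on $[\tau_{j+5}+4\eta,\tau_{j+24}]$.*

*Proof.* For $j\ge0$, let $\tau_{j+1}$ be the first time after $\tau_j$ at which $K_j$ has $x=1-\eta$. As long as (A) and (B) hold, Lemma 3 gives the stated spacing.

Suppose that (A) holds up to some time. By Lemma 3, $K_i$ has $x\ge1+\eta$ on $[\tau_{i+1}+3\eta,\tau_{i+5}]$. So its readers have $|x|\le\eta$ on $[\tau_{i+1}+4\eta,\tau_{i+5}]$. For $i=j+4,j+7,\dots,j+19$, these intervals cover the interval in (B). During the first $\eta$ units of time, (B) follows instead from the initial values and claim 1.

Conversely, suppose that (B) holds up to some time. By the definition of $\tau_{i+25}$, the relay $K_i$ has $x\le1-\eta$ on $[\tau_{i+5}+4\eta,\tau_{i+25}]$. For $i=j-20,j-17,\dots,j-5$, this interval contains the interval in (A).

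The second implication needs (B) only with $1/2$ in place of $2\eta$. By continuity, both statements therefore extend beyond any time up to which they hold. They hold initially. $\square$

Call $[\tau_j,\tau_{j+5}]$ a *slot* of the gates of phase $j$. A gate *fires* if $x=t-\tau_j+O(\eta)$ throughout the slot, and is *silent* if $x\le2.6$ throughout.

A silent gate keeps its readers' windows shut. A firing gate gives them a *pulse*: the window is open for a time $1+O(\eta)$, and is shut outside an interval of length $1+O(\eta)$ contained in $(\tau_{j+2},\tau_{j+6})$. In their initial slots, the chosen gates of phase $-2$ fire, and all other gates of phases $-2$ and $-4$ are silent.

**Lemma 5.** *Let $j\ge0$. Suppose that each gate read by a gate $G$ of phase $j$ fires or is silent in the slot starting at $\tau_{j-2}$. Suppose also that each register window of $G$ stays open or stays shut during $[\tau_j,\tau_{j+5}]$. Then $G$ fires if no such gate fires and no such window is open. Otherwise $G$ is silent.*

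*Proof.* By (B), $G$ begins the slot with $|x|\le2\eta$, apart from the initial slot, where it starts with $x=t-\tau_0$. In the first case all its inputs are shut from $\tau_j+4\eta$ on, so it fires by Lemma 3.

In the second case some input is open on $[\tau_{j+2},\tau_{j+3}]$, since a firing input has $x\ge4-O(\eta)$ there. So $G$ has $x\le\eta$ on $[\tau_{j+2}+\eta,\tau_{j+3}]$. The parts of the slot before and after this interval have length at most $2+O(\eta)$. Hence $x\le2+O(\eta)$ throughout. $\square$

### C. Registers

A register moves in the corner formed by its two stops. Its errors shrink quadratically as it goes deeper into the corner, which is what allows unbounded storage.

**Lemma 6.** *Suppose that one beam of a register receives a pulse while the other four are shut. Then $z$ changes as in the table. The error is $O(\varepsilon|z|^2)$ for the first four beams, and $O(\eta)$ for the load beam.*

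*Proof.* Nonoverlap with the stops means $x,y\ge-\varepsilon|z|^2/4$, with equality at contact. Let $z_0$ be the initial value.

Each of the first four windows moves the register toward one stop and away from the other. So it cannot stall until it reaches the former, which takes a path of length $O(|z_0|)$. By Lemma 3, the pulse lasts long enough for this. After contact, no further motion is possible in this window.

Every passage begins at the left boundary. The left jamb is exactly tangent to the beam, so by (2) the heading there differs from $b$ by $O(\varepsilon|z_0|)$. During the passage it turns by a further $O(\varepsilon|z_0|)$. Integrating along the path gives the error $O(\varepsilon|z_0|^2)$.

The load window moves the register away from both stops. While it is open, each revolution adds $\kappa(4,4)+O(\kappa\eta^2)$ to $z$. At other times the step is no longer than this. The claim follows from the duration of the pulse. $\square$

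A register *holds* $k\ge0$ if one coordinate $V$ is within $5\%$ of $7(3/4)^k$ and the other is $O(\varepsilon V^2)$. Here $V=y$ for even $k$ and $V=x$ for odd $k$. Three operations are available.

**Test.** If $k=0$ then $x+y>6.6$, and if $k\ge1$ then $x+y<5.6$. So a reader's window is shut in the first case and open in the second.

**Increment and decrement.** Depending on the parity of $k$, one beam multiplies $V$ by $\frac34(1+O(\varepsilon V))$, and another multiplies it by $\frac43(1+O(\varepsilon V))$. Both exchange the axes. Along a monotone run of any length, the accumulated relative error is
$$O\Big(\varepsilon\sum_{k\ge0}(3/4)^k\Big)=O(\varepsilon). \tag{9}$$

**Refresh.** Starting from $k=0$, increment twenty times, so that $|z|<0.03$. Pulse the load beam, and then the first beam. Now $|V-7|\le0.03+O(\eta)$. The register again holds $0$, this time with error below $1\%$. Between the last two pulses $x+y>7$, so its readers' windows are shut.

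## V. Undecidability of Aggregation

**Theorem 1.** *Fix a clockwise CB-RS controller, a padding $\rho>0$ and a program $\mathcal P$. There are a number $n$ and a computable sequence of rational $n$-robot states $X_1,X_2,\dots$, differing only in the position of one robot, with the following properties in the model of Sec. II.*

1. *If $\mathcal P$ halts from $N$, then every trajectory from $X_N$ aggregates. The time taken is at least a fixed positive multiple of the number of instructions executed.*
2. *Otherwise no trajectory from $X_N$ aggregates.*

*In particular, for every such controller and padding there is an $n$ for which Problem 1 is undecidable.*

*Proof.* **From the program to an automaton.** We run $\mathcal P$ on a finite automaton that tests both registers in each *round* and then pulses at most one beam. Between instructions, one register holds the current integer and the other holds $0$. The automaton remembers which is which, and both parities.

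A *transfer* refreshes the empty register, and then decrements the other to zero while incrementing the first. Multiplication by $c$ is a transfer with $c$ increments per decrement. For a conditional division, a one-for-one transfer finds the residue modulo $c$. If this is zero, a second transfer makes one increment per $c$ decrements.

Between consecutive loads, a register makes only three monotone runs: up, down to zero, and up to twenty. By (9), its error stays below $1\%+O(\varepsilon)<5\%$, however long the computation lasts.

**From the automaton to gates.** Let *layer* $l$ consist of the gates of phase $2l$. By Lemma 5, a gate computes the NOR of its inputs, and a gate with one input negates it.

Layer $0$ has one gate for each automaton state, which will fire exactly when that state is current. Each register is read by one gate in layer $1$ and one in layer $4$. Carry all these signals to layer $5$ through one-input gates. There we have the negation of every state signal, and both polarities of each test.

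Layer $6$ has one gate for each triple consisting of a state and two test results. It reads the three signals that would contradict its triple, so only the gate of the true triple fires. A NOR followed by a negation then computes any predicate of the triple in layer $8$. Further negations make it available in layers $10$ and $12$.

Use these predicates to fire the drivers in layers $8$ and $10$, and to set the next state in layer $12$, which is layer $0$. Let the straggler's gate, in layer $8$, fire exactly in the halting state.

In $X_N$, the chosen gates of phase $-2$ are those feeding the states other than the starting state. One register holds $0$ and the other holds $N$, both without error. Its displacement from home is thus $7\varepsilon(3/4)^N$ along a coordinate axis, which is rational and computable. Ring robots have arbitrary fixed rational headings.

**Correctness.** In round $m$, the registers are read during $[\tau_{24m+2},\tau_{24m+13}]$. The drivers' pulses lie within $(\tau_{24m+18},\tau_{24m+26})$. Hence the registers are at rest whenever they are read. By induction using Lemmas 5 and 6, the swarm follows the automaton.

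All relays and registers then satisfy $|z|<8$. So the standing assumption $|z|\le10$ can first fail only through the straggler. Until then, Lemma 2 shows that all other robots remain connected.

We place the first ring of the straggler's cable an additional $\varepsilon$ away, so that their gap is $2\rho+\varepsilon+O(\varepsilon^2)$. If $\mathcal P$ does not halt, the straggler's window is always shut. It spins in place forever, disconnected from the rest.

If $\mathcal P$ halts, the straggler receives a pulse. By Lemma 3 and (4), it backs toward that ring until $|z|\ge2$, at which point the swarm is aggregated. Each instruction takes at least one round, which gives the time bound. The last assertion follows from Minsky's theorem. $\square$

**Corollary 1.** *For every clockwise CB-RS controller and every $\rho>0$, there is an $n$ for which the following hold.*

1. *No computable function of a rational $n$-robot state bounds the aggregation time for all such states that aggregate.*
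2. *Every sound, effectively axiomatized proof system fails to prove nonaggregation for some nonaggregating rational $n$-robot state.*
3. *From some rational $n$-robot state, every trajectory is bounded, never aggregates, and is not eventually periodic or stationary.*

*Proof.* Take Minsky's program. A computable time bound would bound its running time, and so decide halting. A proof system covering all nonaggregating $X_N$ would enumerate the nonhalting inputs, with the same effect.

A nonhalting run with bounded integers repeats a configuration, which can be detected. So some nonhalting run has unbounded integers. On that run, a register comes arbitrarily close to its home without ever reaching it. This is impossible for an eventually periodic trajectory. $\square$

## VI. Nonsingularity of Bounded Computations

The states $X_N$ contain touching robots, so they lie in a set of measure zero. As in [3], one may ask whether their behavior occurs with positive probability. It does whenever the memory used is bounded.

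**Theorem 2.** *In the setting of Theorem 1, suppose that the integer stays bounded in the run of $\mathcal P$ from $N$, whether or not the run halts. Then properties 1 and 2 hold for all nonoverlapping initial states sufficiently close to $X_N$. These form a set of positive volume.*

*Proof.* Perturb all initial positions and orientations by at most $d$. By Lemma 1, the rings and stops stay within $O(d)$ of their intended positions, and the rays of the stops stay clear. Each window boundary, contact condition and initial value therefore changes by $O(d)$, uniformly in time. The bound on the turning rate of the tangents is unchanged.

Our estimates allow errors $O(\varepsilon)$ in $z$ and $W$, except in Lemma 6. There they allow $O(\varepsilon|z|^2)$ in position and $O(\varepsilon|z|)$ in direction. On a bounded run, $|z|$ is bounded below for both registers. So for small $d$ the new errors fit within the existing ones, and the proof of Theorem 1 applies.

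Finally, slightly dilating the positions in $X_N$ gives a state with no contacts. A whole neighborhood of that state is nonoverlapping and close to $X_N$. $\square$

**Discussion.** The tolerance in Theorem 2 shrinks with the memory used, and our unbounded computations need exact placement. The number $n$ is very large, and we have not estimated it. The results thus limit what can be proved about the idealized model. They do not predict the behavior of typical or noisy swarms.

Positive padding lets rays pass through a connected structure. The motion itself does not depend on $\rho$. So even when $\rho=0$, it is undecidable whether a designated robot ever leaves its position.

## VII. Future Work

We have not settled whether aggregation itself is decidable when $\rho=0$, or when the cluster must also be compact as in [2]. Our method also does not cover the controller of [3] that drives straight at any robot it sees, since such a robot cannot sweep past a stop. Two quantitative questions remain as well: how few robots suffice for undecidability, and whether prediction is PSPACE-hard when the answer must survive perturbations of inverse-polynomial size.
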